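# An Inertial Sub-Gradient Method without Subproblems for Pseudo-Monotone Equilibrium Problems on Convex Sets with Interior

Claude

*Autonomous unpublished manuscript*

**Abstract:** The inertial sub-gradient extra-gradient method of Rehman et al. solves a convex program over the feasible set at each iteration. Its weak convergence theorem assumes a Lipschitz-type condition and weak upper semicontinuity. We give an explicit method that sees the problem only through separating half-spaces, called cuts.

Suppose that the feasible set has an interior point and that a solution exists. The method converges strongly for every pseudo-monotone bifunction that is upper semicontinuous on segments in its first variable and lower semicontinuous and convex (or continuous and semistrictly quasiconvex) in its second. In the convex case, suppose also that the set is bounded and the bifunction is Lipschitz in its first variable. Given a feasible starting point and a diameter bound, the method then reaches gap $\varepsilon$ after $O(\varepsilon^{-2}\log^5(1/\varepsilon))$ cuts, in any dimension.

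For deterministic methods in infinite dimensions, this is optimal up to the logarithmic factor, and order $\varepsilon^{-4}$ becomes necessary if pseudo-monotonicity is weakened to the Minty property. Without an interior point, no deterministic method based on cuts converges on all problems.

**Keywords:** equilibrium problem; pseudo-monotone bifunction; inertial method; separation oracle; strong convergence; oracle complexity

## 1. Introduction

The equilibrium problem [2] asks for a point $u^*$ of a closed convex set $K$ such that $f(u^*,y)\ge0$ for all $y\in K$. Minimization problems, saddle point problems, Nash games and variational inequalities are special cases. For pseudo-monotone $f$, existence theory needs only semicontinuity along segments in the first variable and a generalized convexity in the second [3,4]. Iterative methods usually need much more.

The extra-gradient method [5] solves two convex programs over $K$ per iteration. The sub-gradient extra-gradient method [6,7] replaces $K$ by a half-space in the second program. Rehman et al. [1] added inertia with a factor below $1/3$. Their Theorem 1 asserts weak convergence when $f$ is pseudo-monotone, of Lipschitz type, weakly upper semicontinuous in the first variable, and convex and subdifferentiable in the second. Later work improves the step-size rule and the inertial terms [8–10], but keeps the Lipschitz-type condition and the program over $K$.

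Methods that avoid this program are known for strongly monotone variational inequalities [11], for monotone ones in the ergodic sense [12], and for monotone ones with a smooth constraint [13]. Recent complexity results for monotone problems with functional constraints are in [14]. The projected sub-gradient method of [15] avoids minimizing $f$, but needs a condition of paramonotone type.

The closest earlier work is Konnov's combined relaxation method [16,17]. In finite dimensions, it handles upper semicontinuous multivalued pseudo-monotone operators and nonsmooth constraints under Slater's condition, using only normalized operator values and sub-gradients.

We propose a different algorithm from that of [1] and prove the following for sets with nonempty interior.

1. **Convergence (Theorem 1).** If a solution exists, the method converges strongly under Assumption 1 below. It solves no convex program and needs neither a Lipschitz-type condition nor weak upper semicontinuity. Any inertial factors in $[0,1]$ are allowed.
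2. **Complexity (Theorem 2).** If also $K$ is bounded, $f(u,\cdot)$ is convex and $f(\cdot,y)$ is uniformly Lipschitz, the same method, suitably initialized, needs $\varepsilon^{-2}$ cuts up to logarithms. We know of no earlier bound of this order for pseudo-monotone problems accessed through cuts, even for Lipschitz variational inequalities.
3. **Sharpness (Section 5).** For deterministic methods in infinite dimensions, the exponent $2$ is optimal. The proof in [1] uses pseudo-monotonicity only through the *Minty property*: $f(y,u^*)\le0$ for all $y\in K$ and all solutions $u^*$. Under that property alone, the exponent is at least $4$.

Cuts do not suffice when the interior is empty. For that case, Corollary 1 gives strong convergence under the hypotheses of [1], using projections onto $K$ and sub-gradients of $f$.

Several ingredients are borrowed. The inner loop is Polyak's switching sub-gradient method [18] with its standard estimate [19]. Exploring a small ball to obtain either a useful direction or a certificate appears in [16,20]. Testing normalized cuts against a ball is standard in quasiconvex minimization [21], and the outer projection is Haugazeau's [22]. The new steps are a Baire category argument that replaces weak continuity and a localization by nested balls. The latter is modeled on recursive regularization [23]. A regularizer can destroy pseudo-monotonicity, whereas shrinking the feasible set preserves it.

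Section 2 collects definitions and lemmas. Section 3 presents the method and its analysis. Section 4 treats variational inequalities, and Section 5 gives the lower bounds.

## 2. Preliminaries

Throughout, $K$ is a nonempty closed convex subset of a real Hilbert space $\mathbb E$, and $f:K\times K\to\mathbb R$. We write $B(x,\varrho)$ for a closed ball and $P_C$ for the metric projection onto $C$.

**Definition 1.** For a nonempty closed convex set $C\subset K$, let
$$EP(f,C)=\{u\in C: f(u,y)\ge0\ \text{ for all }y\in C\}.$$
Put $S=EP(f,K)$. For $u\in K$, put $\operatorname{gap}(u)=\sup_{y\in K}(-f(u,y))$.

**Definition 2.**

(i) $f$ is *pseudo-monotone* if $f(u,v)\ge0$ implies $f(v,u)\le0$. Equivalently, $f(v,u)>0$ implies $f(u,v)<0$.

(ii) $f$ is of *Lipschitz type* if $f(u,w)\le f(u,v)+f(v,w)+L_1\|u-v\|^2+L_2\|v-w\|^2$ for some constants $L_1,L_2$ and all $u,v,w$.

(iii) A function $h$ is *semistrictly quasiconvex* if $h((1-\tau)x+\tau y)\le\max\{h(x),h(y)\}$ for $\tau\in(0,1)$, with strict inequality when $h(x)\ne h(y)$. Convex functions have this property.

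**Assumption 1.**

- $(A_1)$ $f(v,v)=0$ for all $v\in K$, and $f$ is pseudo-monotone on $K$.
- $(A_2)$ Each $f(\cdot,y)$ is upper semicontinuous on every line segment in $K$.
- $(A_3)$ Each $f(u,\cdot)$ is either lower semicontinuous and convex on $K$, or continuous and semistrictly quasiconvex on $K$.

By $(A_3)$, the sublevel sets of $f(u,\cdot)$ are closed and convex. Hence $f(u,\cdot)$ is weakly lower semicontinuous.

**Lemma 1.**

(i) (Fan [24].) *Let $Q(y)$, $y\in C$, be weakly compact subsets of $\mathbb E$. If $\operatorname{conv}\{y_1,\dots,y_j\}\subset\bigcup_iQ(y_i)$ for every finite subset of $C$, then $\bigcap_{y\in C}Q(y)\neq\emptyset$.*

(ii) (Moreau–Rockafellar; see [25].) *If $\phi,\psi$ are proper lower semicontinuous convex functions and $\operatorname{dom}\phi\cap\operatorname{int}\operatorname{dom}\psi\ne\emptyset$, then $\partial(\phi+\psi)=\partial\phi+\partial\psi$.*

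The next lemma is essentially classical [3,4].

**Lemma 2.** *Let Assumption 1 hold.*

(i) *If $u,w\in K$ and $f(u,w)<0$, then $y=u+(w-u)/q$ satisfies $f(y,u)>0$ for all large integers $q$.*

(ii) *For nonempty closed convex $C\subset K$,*
$$EP(f,C)=\{u\in C:f(y,u)\le0\ \text{ for all }y\in C\}.$$
*This set is closed and convex, and it is nonempty if $C$ is bounded.*

(iii) *Let $\operatorname{int}K\ne\emptyset$ and $v\in K\setminus S$. Then $\Omega(v)=\{y\in K:f(v,y)<0\}$ has an interior point. Moreover, there is a unit vector $g$ with $\langle g,y-v\rangle\le0$ whenever $y\in K$ and $f(v,y)\le0$.*

**Proof.** (i) By $(A_2)$, $f(y,w)<0$ for large $q$. If $f(y,u)\le0$, semistrict quasiconvexity gives $f(y,y)<0$, a contradiction.

(ii) The two inclusions follow from pseudo-monotonicity and (i). The sets $Q(y)=\{u\in C:f(y,u)\le0\}$ are closed and convex, and are weakly compact when $C$ is bounded. Suppose that $u\in\operatorname{conv}\{y_i\}$ lies in no $Q(y_i)$. Then $f(u,y_i)<0$ for all $i$, so $f(u,u)<0$, which is false. Thus Lemma 1(i) applies.

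(iii) Move a point of $\Omega(v)$ slightly towards an interior point of $K$. By convexity or continuity, the new point lies in $\Omega(v)\cap\operatorname{int}K$. In both cases of $(A_3)$, $f(v,\cdot)$ is continuous on $\operatorname{int}K$, so this point is interior to $\Omega(v)$.

Since $\Omega(v)$ is convex and does not contain $v$, the separation theorem gives a unit vector $g$ with $\langle g,y-v\rangle\le0$ on $\overline{\Omega(v)}$. By semistrict quasiconvexity, this closure contains every $y\in K$ with $f(v,y)\le0$. □

**Definition 3.** Let $C\subset K$ be closed and convex. A *cut for $C$ at $v\in\mathbb E$* is a unit vector $g$ such that $\langle g,y-v\rangle\le0$

- for all $y\in C$, if $v\notin C$;
- for all $y\in C$ with $f(v,y)\le0$, if $v\in C$.

We assume an oracle that, given $v$, says whether $v\in K$ and returns a cut for $K$ at $v$. If $v\in S$, it may report this instead, and the method then stops with a solution. The statements below concern runs that do not stop in this way.

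When $\operatorname{int}K\neq\emptyset$, such an oracle exists by Lemma 2(iii). For example, let $K=\{c\le0\}$ with $c$ continuous and convex, and let $f(v,\cdot)$ be convex and subdifferentiable. One normalizes a sub-gradient of $c$ at an infeasible $v$, and a sub-gradient of $f(v,\cdot)$ at a feasible $v$. If the latter is zero, then $v\in S$.

The oracle also supplies cuts for the intersection of $K$ with finitely many known balls. At a point $v$ outside one of them, say $B(x,\varrho)$, use $(v-x)/\|v-x\|$.

The last lemma shows that intersecting a set with a ball centered in the set barely sharpens its corners. For $\beta>0$, put
$$C^\beta=\{w:B(w,\beta)\subset C\},\qquad e_\beta(C)=\sup_{y\in C}\operatorname{dist}(y,C^\beta).$$

**Lemma 3.** *Let $C$ be closed and convex, $x\in C$, and $e_\beta(C)\le e$, where $\beta\le e\le\varrho/4$. Then*
$$e_\beta\big(C\cap B(x,\varrho)\big)\le e+\frac43\beta+\frac{2e^2}{3\varrho}.$$

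**Proof.** Let $y\in C\cap B(x,\varrho)$. Let $x',y'$ be the projections of $x,y$ onto the closed convex set $C^\beta$. From $\langle y-y',x'-y'\rangle\le0$ we get $\langle y-y',x-y'\rangle\le e\|y-y'\|$. Hence
$$\|x-y'\|^2\le\|x-y\|^2+2e\|y-y'\|-\|y-y'\|^2\le\varrho^2+e^2 .$$
So $\|x-y'\|\le\varrho+s$, where $s=e^2/(2\varrho)$. Put
$$\tau=\frac{s+\beta}{\varrho+s-e}\in(0,1],\qquad w=(1-\tau)y'+\tau x'\in C^\beta .$$
Then $\|w-x\|\le(1-\tau)(\varrho+s)+\tau e=\varrho-\beta$, so $B(w,\beta)\subset C\cap B(x,\varrho)$. Since $\|x'-y'\|\le\varrho$, we have $\|w-y\|\le e+\tau\varrho\le e+\frac43(s+\beta)$. □

## 3. An Inertial Sub-Gradient Method and Its Convergence Analysis

The following procedure replaces the convex programs of [1].

> **Sweep on $C$ with center $t$, radius $\delta$ and length $T$.**
>
> Set $v_1=t$. For $i=1,\dots,T$, take a cut $g_i$ for $C$ at $v_i$ and put
> $$v_{i+1}=P_{B(t,\delta)}\big(v_i-\delta T^{-1/2}g_i\big).$$
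> Form
> $$\bar g=\frac1T\sum_{i=1}^Tg_i,\qquad \Pi=\Big\{y\in\mathbb E:\sum_{i=1}^T\langle g_i,y-v_i\rangle\le0\Big\}.$$
> The sweep is *null* if $\|\bar g\|\le2/\sqrt T$. Its *feasible points* are those of $v_1,\dots,v_T$ that lie in $C$.

> **Algorithm 1** (Inertial sub-gradient method with nested balls).
>
> **Initialization:** Choose $u_0=u_{-1}\in\mathbb E$, $R>0$ and $\vartheta_n\in[0,1]$. Set $n=0$.
>
> **Iterative steps:** At stage $m=1,2,\dots$, put $K_0=K$ and
> $$T=4^m,\qquad\varrho_k=\frac{2^{-k}R}{\sqrt m},\qquad\delta_k=\frac{\varrho_k}{4\sqrt m}\qquad(1\le k\le m).$$
> All sweeps of this stage have length $T$.
>
> **Step 1 (level $1$):** Put $t_n=u_n+\vartheta_n(u_n-u_{n-1})$. Sweep on $K$ with center $t_n$ and radius $\delta_1$, obtaining $\Pi_n$. Compute
> $$u_{n+1}=P_{\Pi_n\cap W_n}(u_0),\qquad W_n=\{y:\langle u_0-u_n,y-u_n\rangle\le0\},$$
> and set $n:=n+1$. Repeat until the sweep just made is null. Let $c_m$ be its center and $x_1$ one of its feasible points. Put $K_1=K\cap B(x_1,\varrho_1)$.
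>
> **Step 2 (levels $k=2,\dots,m$):** Start from $t=x_{k-1}$ and sweep on $K_{k-1}$ with center $t$ and radius $\delta_k$. While the sweep is not null, replace $t$ by $P_\Pi(t)$ and sweep again. Let $x_k$ be a feasible point of the null sweep, and put $K_k=K_{k-1}\cap B(x_k,\varrho_k)$.
>
> **Output of the stage:** $z_m=x_m$. If some null sweep has no feasible point, end the stage at once with $z_m=c_m$.

**Remark 1.** Every projection is onto a ball, a half-space or an intersection of two half-spaces, and so has a closed form [25]. Stage $m$ stores $O(m)$ vectors. The method uses no constant of $f$ and no interior point of $K$.

**Lemma 4.** *Let $(A_1)$ hold, and consider a sweep on $C$.*

(i) *$EP(f,C)\subset\Pi$.*

(ii) *If the sweep is not null, then $\operatorname{dist}(t,\Pi)\ge\delta/2$.*

(iii) *If it is null, then*
$$\frac1T\sum_{i=1}^T\langle g_i,v_i-w\rangle\le\frac{\delta+2\|w-t\|}{\sqrt T}\qquad\text{for all }w\in\mathbb E.\tag{1}$$

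(iv) *Suppose that it is null, $B(w,\beta)\subset C$, and $\beta$ exceeds the right side of (1). Then there are a feasible point $v_i$ and a point $y\in B(w,\beta)$ with $f(v_i,y)>0$ and $f(y,v_i)<0$.*

**Proof.** Part (i) follows from pseudo-monotonicity and Definition 3.

Put $\eta=\delta/\sqrt T$. For $y\in B(t,\delta)$,
$$\|v_{i+1}-y\|^2\le\|v_i-y\|^2-2\eta\langle g_i,v_i-y\rangle+\eta^2 .$$
Summing over $i$ and maximizing over $y$ gives
$$\frac1T\sum_{i=1}^T\langle g_i,v_i-t\rangle+\delta\|\bar g\|\le\frac{\delta}{\sqrt T}.\tag{2}$$
For a sweep that is not null, (2) yields
$$\operatorname{dist}(t,\Pi)\ge\frac{\delta\|\bar g\|-\delta/\sqrt T}{\|\bar g\|}\ge\frac\delta2 .$$
For a null sweep, adding $\langle\bar g,t-w\rangle\le2\|w-t\|/\sqrt T$ to (2) yields (1).

In (iv), inequality (1) gives an index $i$ with $\langle g_i,v_i-w\rangle<\beta$. The point $y=w+\beta g_i\in C$ then satisfies $\langle g_i,y-v_i\rangle>0$. By Definition 3, this forces $v_i\in C$ and $f(v_i,y)>0$. Pseudo-monotonicity gives $f(y,v_i)<0$. □

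**Lemma 5.** *Let Assumption 1 hold, $S\ne\emptyset$, $u^*=P_S(u_0)$ and $d=\|u^*-u_0\|$.*

(i) *The sequence $\|u_n-u_0\|$ is nondecreasing, and*
$$\|u_n-u^*\|^2\le d^2-\|u_n-u_0\|^2,\qquad\sum_n\|u_{n+1}-u_n\|^2\le d^2.\tag{3}$$

(ii) *In stage $m$, level $1$ has at most $1024m^2d^2/R^2$ non-null sweeps, and every other level has at most $256m$. In particular, every stage ends.*

(iii) *At a level $k\ge2$, every center is within $6\varrho_k$ of every point of $K_{k-1}$.*

**Proof.** (i) We have $S\subset W_0=\mathbb E$. If $S\subset W_n$, then $S\subset\Pi_n\cap W_n\subset W_{n+1}$, by Lemma 4(i) and the characterization of projections. Every $y\in W_n$ satisfies
$$\|y-u_n\|^2\le\|y-u_0\|^2-\|u_n-u_0\|^2.$$
Taking $y=u^*$ and $y=u_{n+1}$ proves (i).

(ii) and (iii) By (3), $\sum_n\|u_{n+1}-t_n\|^2\le4d^2$. Since $u_{n+1}\in\Pi_n$, each non-null sweep at level $1$ contributes at least $\delta_1^2/4$ to this sum. As $\delta_1=R/(8m)$, the first bound follows.

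For $k\ge2$, choose $y\in EP(f,K_{k-1})$ by Lemma 2(ii). Initially $\|t-y\|\le\varrho_{k-1}$. By Lemma 4, each replacement of $t$ decreases $\|t-y\|^2$ by at least $\delta_k^2/4$. So there are at most $4\varrho_{k-1}^2/\delta_k^2=256m$ replacements. Finally, every $w\in K_{k-1}$ satisfies
$$\|w-t\|\le\|w-y\|+\|y-t\|\le3\varrho_{k-1}=6\varrho_k.\qquad\square$$

**Theorem 1.** *Let Assumption 1 hold, $\operatorname{int}K\ne\emptyset$ and $S\neq\emptyset$. Then the sequences $\{u_n\}$, $\{t_n\}$ and $\{z_m\}$ of Algorithm 1 converge strongly to $u^*=P_S(u_0)$.*

**Proof.** By (3), $\{u_n\}$ is bounded and $\|t_n-u_n\|\to0$. The centers $c_m$ form a subsequence of $\{t_n\}$. Choose an infinite set $\mathcal M$ of stages along which $c_m\rightharpoonup\bar u$.

Let $V_m$ be the set of feasible points of the null sweep at level $1$ of stage $m$. These points lie within $R/(8m)$ of $c_m$. For fixed $w$, the right side of (1) for this sweep tends to $0$ as $m\to\infty$. Applying Lemma 4(iv) to a fixed ball in $K$ shows that $V_m\ne\emptyset$ for large $m$. Hence $\bar u\in K$.

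Suppose that $\bar u\notin S$. Consider the closed sets
$$D_j=\{y\in K: f(v,y)\le0\ \text{ for all }v\in V_m,\ m\in\mathcal M,\ m\ge j\}.$$
Let $y\in K$ satisfy $f(y,\bar u)>0$. Since $f(y,\cdot)$ is weakly lower semicontinuous, $f(y,v)>0$ for all $v\in V_m$ once $m\in\mathcal M$ is large. By pseudo-monotonicity, $y$ belongs to some $D_j$. Lemma 2(i) therefore gives
$$\Omega(\bar u)\subset\bigcup_{j,q\ge1}\big(\bar u+q(D_j-\bar u)\big).$$
The left side has an interior point by Lemma 2(iii). By Baire's theorem, some $D_j$ contains a ball $B(w,\beta)$ with $\beta>0$. For large $m\in\mathcal M$, Lemma 4(iv) gives $v\in V_m$ and $y\in B(w,\beta)$ with $f(v,y)>0$. This contradicts the definition of $D_j$. Hence $\bar u\in S$.

It follows that $\lim_n\|u_n-u_0\|\ge\|\bar u-u_0\|\ge d$. By (3), $u_n\to u^*$, and so $t_n\to u^*$. Finally, $\|z_m-c_m\|\le\varrho_1+\delta_1\le R/\sqrt m$, which gives $z_m\to u^*$. □

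Step 2 was not needed for convergence. Its purpose is the following bound.

**Theorem 2.** *Let $(A_1)$ hold, let each $f(u,\cdot)$ be lower semicontinuous and convex, and suppose that*
$$|f(u,y)-f(u',y)|\le\ell\|u-u'\|\qquad\text{for all }u,u',y\in K.\tag{4}$$
*Let $u_0\in K$ and $\operatorname{diam}K\le R$. Suppose that $K$ contains a ball of radius $r>0$, and put $\kappa=R/r$.*

*Then the first $m$ stages of Algorithm 1 use at most $2000\,m^24^m$ cuts. Whenever $2^m\ge52(\kappa+m)$, we have $z_m\in K$ and*
$$\operatorname{gap}(z_m)\le80(\kappa+m)\sqrt m\;2^{-m}\,\ell R.\tag{5}$$
*In particular, for $\varepsilon\in(0,1)$, the method outputs a feasible point with gap at most $\varepsilon\ell R$ after*
$$O\big((\kappa+\Lambda)^2\Lambda^3\varepsilon^{-2}\big)\ \text{cuts},\qquad\Lambda=\log_2(\kappa/\varepsilon),\tag{6}$$
*where the implied constant is absolute.*

**Proof.** Assumption 1 holds, $S\ne\emptyset$ by Lemma 2(ii), and $d\le R$. By Lemma 5, stage $m$ has at most
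$$1024m^2+1+(m-1)(256m+1)\le1280m^2$$
sweeps. Multiplying by $4^m$ and summing over the stages proves the first assertion.

Fix $m$ with $2^m\ge52(\kappa+m)$, and let $B(p,r)\subset K$. Put
$$\bar\kappa=2(\kappa+m),\qquad\beta_k=13\cdot2^{-m}\varrho_k,\qquad\theta=39(\kappa+m)2^{-m}.$$
Then $\bar\kappa\beta_k\le\varrho_k/2$, $\beta_k\le r$ and $(\bar\kappa+1)\beta_k\le\theta\varrho_k$.

*(a) Small balls near every point.* Suppose that level $k$ has been reached. We claim that
$$e_{\beta_k}(K_{k-1})\le\bar\kappa\beta_k.\tag{7}$$
Write $\beta=\beta_k$ and $E=\bar\kappa\beta$. For $y\in K$, the point $y+(\beta/r)(p-y)$ lies in $K^\beta$. Hence $e_\beta(K_0)\le\kappa\beta$. Define
$$E_0=\kappa\beta,\qquad E_j=E_{j-1}+\frac43\beta+\frac{2E^2}{3\varrho_j}\quad(1\le j<k).$$
For $1\le j<k$ we have $E\le\varrho_j/4$. Also $\sum_{1\le j<k}E/\varrho_j\le1/2$, so
$$\beta\le E_j\le\kappa\beta+\frac43m\beta+\frac E3\le E\qquad(0\le j<k).$$
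Since $x_j\in K_{j-1}$, Lemma 3 gives $e_\beta(K_j)\le E_j$ by induction. This proves (7).

*(b) The stage does not end early.* At level $1$, (3) gives $\|c_m-p\|\le3R$. Since $(\delta_1+6R)2^{-m}<r$, Lemma 4(iv) applied to $B(p,r)$ supplies a feasible point.

At a level $k\ge2$, the set $K_{k-1}$ contains a ball of radius $\beta_k$ by (7). For every $k$,
$$(\delta_k+12\varrho_k)2^{-m}<\beta_k.\tag{8}$$
So Lemmas 5(iii) and 4(iv) supply a feasible point. Thus all of $K_1,\dots,K_m$ are constructed, and $z_m=x_m\in K$.

*(c) A comparison point near each center.* Choose $y^*\in EP(f,K_m)$ by Lemma 2(ii). We claim that for each $k\in\{1,\dots,m\}$ there is a point $v$ with
$$v\in K_{k-1},\qquad\|v-x_k\|\le\frac{\varrho_k}{2\sqrt m},\qquad f(y^*,v)\le\theta\ell\varrho_k.\tag{9}$$
By (7), there is a ball $B(w,\beta_k)\subset K_{k-1}$ with $\|w-y^*\|\le\bar\kappa\beta_k$. The center $t$ of the null sweep at level $k$ satisfies
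$$\|w-t\|\le\|w-y^*\|+\|y^*-x_k\|+\|x_k-t\|\le\frac{\varrho_k}2+\varrho_k+\delta_k\le6\varrho_k.$$
By (8) and Lemma 4(iv), this sweep has a feasible point $v$ such that $f(y,v)<0$ for some $y\in B(w,\beta_k)$. By (4),
$$f(y^*,v)\le\ell\|y^*-y\|\le\ell(\bar\kappa+1)\beta_k\le\theta\ell\varrho_k.$$
Both $v$ and $x_k$ lie in $B(t,\delta_k)$, so $\|v-x_k\|\le2\delta_k$. This proves (9).

*(d) Removing the balls.* Let $\phi_k$ equal $f(y^*,\cdot)$ on $K_k$ and $+\infty$ elsewhere. Then $a_m:=0\in\partial\phi_m(y^*)$.

The point $x_k$ belongs to $\operatorname{dom}\phi_{k-1}$ and to the interior of $B(x_k,\varrho_k)$. Applying Lemma 1(ii) for $k=m,\dots,1$, we obtain
$$a_k=a_{k-1}+\lambda_k\nu_k,\qquad a_{k-1}\in\partial\phi_{k-1}(y^*),\qquad\nu_k=\frac{y^*-x_k}{\varrho_k},$$
where $\lambda_k\ge0$, and $\lambda_k=0$ unless $\|\nu_k\|=1$.

Put $\alpha=\max_{0\le k\le m}\|a_k\|$ and $s=\theta\ell+\alpha/(2\sqrt m)$. For the point $v$ of (9),
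$$\langle a_{k-1},v-y^*\rangle\le f(y^*,v)\le\theta\ell\varrho_k,\qquad v-y^*=-\varrho_k\nu_k+(v-x_k).$$
Hence $\langle a_{k-1},\nu_k\rangle\ge-s$, and so
$$\|a_k\|^2\ge\|a_{k-1}\|^2-2\lambda_ks+\lambda_k^2\ge\|a_{k-1}\|^2-s^2 .$$
Since $a_m=0$, it follows that $\alpha\le\sqrt m\,s=\sqrt m\,\theta\ell+\alpha/2$. Thus $\|a_0\|\le2\sqrt m\,\theta\ell$.

For every $y\in K$, (4) now gives
$$f(z_m,y)\ge f(y^*,y)-\ell\varrho_m\ge\langle a_0,y-y^*\rangle-\ell\varrho_m\ge-\big(2\sqrt m\,\theta+2^{-m}\big)\ell R.$$
This proves (5).

Finally, take the least $m$ with $80(\kappa+m)\sqrt m\,2^{-m}\le\varepsilon$. It satisfies $m=O(\Lambda)$ and
$$52(\kappa+m)\le2^m\le160(\kappa+m)\sqrt m/\varepsilon .$$
This gives (6). □

If $K$ has no interior point, a projection can replace the cut, by a device from [26]. For $v\in\mathbb E$, let $\hat v=P_K(v)$ and let $\omega$ be a sub-gradient of $f(\hat v,\cdot)$ at $\hat v$. Put
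$$g=\frac13\Big(\lambda\omega+2\,\frac{v-\hat v}{\|v-\hat v\|}\Big),\qquad\lambda=\frac1{\max\{1,\|\omega\|\}},\tag{10}$$
where the second term is zero for $v\in K$.

The hypotheses below are those of [1]. We take convexity and subdifferentiability on all of $\mathbb E$, as the half-space step of [1] requires.

**Corollary 1.** *Let $K$ be any closed convex set with $S\ne\emptyset$. Let $f:\mathbb E\times\mathbb E\to\mathbb R$ satisfy $(A_1)$ and be of Lipschitz type on $\mathbb E$. Suppose that each $f(u,\cdot)$ is convex and subdifferentiable, and that $f(\cdot,y)$ is sequentially weakly upper semicontinuous on $K$ for each $y\in K$.*

*Run only the updates of $u_n$ and $t_n$ in Algorithm 1, with the vectors (10) in place of cuts. Then $u_n\to u^*=P_S(u_0)$ strongly.*

**Proof.** We have $\|g\|\le1$. For $y\in K$,
$$3\langle g,v-y\rangle\ge\lambda\langle\omega,\hat v-y\rangle+\|v-\hat v\|,\qquad\langle\omega,\hat v-y\rangle\ge-f(\hat v,y).\tag{11}$$
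In particular, $\langle g,v-y\rangle\ge0$ for $y\in S$. So Lemma 4(i)–(iii) and the level-$1$ assertions of Lemma 5 remain valid. As in Theorem 1, it suffices to show that a weak cluster point $\bar u$ of $\{c_m\}$ lies in $S$. All limits below are taken along the corresponding null sweeps.

By (1) and (11) at $u^*$, the averages over $i$ of the nonnegative numbers
$$\|v_i-\hat v_i\|\qquad\text{and}\qquad\lambda_i\langle\omega_i,\hat v_i-u^*\rangle$$
tend to $0$. The first limit gives $\max_i\|\hat v_i-c_m\|\to0$, and hence $\bar u\in K$.

The function $f(u^*,\cdot)$ is continuous, so it is bounded on some ball $B(u^*,\beta)$. The Lipschitz-type condition and $f(\hat v_i,u^*)\le0$ give a constant $A\ge\beta$, independent of $i$ and $m$, such that $f(\hat v_i,y)\le A$ on this ball. By the sub-gradient inequality,
$$\beta\|\omega_i\|\le A+\langle\omega_i,\hat v_i-u^*\rangle .$$
Thus $\|\omega_i\|>2A/\beta$ implies $\lambda_i\langle\omega_i,\hat v_i-u^*\rangle\ge\beta/2$. The proportion of such indices therefore tends to $0$.

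Suppose that $f(\bar u,y)<-\eta<0$ for some $y\in K$. By weak upper semicontinuity, eventually $f(\hat v_i,y)<-\eta$ for all $i$. By (11),
$$3\langle g_i,v_i-y\rangle\ge\frac{\beta\eta}{2A}$$
for all but a vanishing proportion of the indices. The remaining terms are uniformly bounded. This contradicts (1), so $\bar u\in S$. □

**Remark 2.** The proof in [1] needs step sizes $\zeta_n$ bounded away from zero, which rule (1) of that paper does not guarantee. In its notation, take $K=\mathbb R$, $f(u,v)=u(v-u)$, $c_1=c_2=1/2$, $\vartheta_n=0$, $u_0=1/2$ and $\zeta_0\in(0,1)$. Then
$$u_{n+1}=\big(1-\mu\zeta_n(1-\zeta_n)\big)u_n .$$
The fraction in the rule has numerator in $(0,\zeta_n/4]$ and denominator at least $3/4$. Hence $0<\zeta_{n+1}\le\zeta_n/3$, and $u_n$ has a positive limit although $S=\{0\}$. Our proofs use no result from [1].

## 4. Application to Variational Inequality Problems

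For $G:K\to\mathbb E$, put $f(u,v)=\langle G(u),v-u\rangle$. Then $S$ is the solution set $VI(G,K)$ of the variational inequality, and $G$ is called pseudo-monotone when $f$ is. At $v\in K$, either $G(v)=0$ and $v\in S$, or $G(v)/\|G(v)\|$ is a cut. The operator is evaluated only at feasible points.

**Corollary 2.** *Let $\operatorname{int}K\ne\emptyset$ and $VI(G,K)\ne\emptyset$. Let $G$ be pseudo-monotone on $K$ and weakly continuous along line segments. Then Algorithm 1 converges strongly to the solution nearest to $u_0$.*

**Proof.** Each $f(u,\cdot)$ is continuous and affine, and each $f(\cdot,y)$ is continuous on segments. Apply Theorem 1. □

**Corollary 3.** *Let $K$, $u_0$, $R$ and $r$ be as in Theorem 2. Let $G$ be pseudo-monotone and $L$-Lipschitz on $K$, with $\|G\|\le M$ on $K$. For $\varepsilon\in(0,1)$, within the number of cuts in (6), Algorithm 1 outputs $z\in K$ such that*
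$$\langle G(z),z-y\rangle\le\varepsilon(M+LR)R\qquad\text{for all }y\in K.$$

**Proof.** Condition (4) holds with $\ell=M+LR$. □

The standard guarantee for the extra-gradient method on this class is $O(\varepsilon^{-2})$ iterations, each with exact projections onto $K$ [27]. For fixed $\kappa$, Corollary 3 attains the same order up to logarithms with no projection onto $K$.

## 5. Examples and Lower Bounds

We consider arbitrary deterministic methods for variational inequalities, started at $0\in K$. A query at $v$ reveals whether $v\in K$. It returns the full vector $G(v)$ if so, and a cut otherwise. The final output counts as a query.

In Examples 1 and 2, $\mathbb E=\ell^2\times\mathbb R$, with points $(\xi,s)$. Each instance is defined through coordinates $\langle e_i,\xi\rangle$ along finitely many orthonormal vectors, and has the following *chain property*: if all coordinates of index at least $j$ vanish, the answer depends only on the query and on $e_1,\dots,e_j$.

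Following [19,28], we choose $e_j$ just after the $j$-th query, orthogonal to $e_1,\dots,e_{j-1}$ and to the $\xi$-components of the first $j$ queries. By the chain property, all answers agree with the completed instance. At the $j$-th query, all coordinates of index at least $j$ vanish.

### 5.1. Example 1: Theorem 2 is optimal up to logarithms

This is the classical construction of [19]. Let $q\ge1$, let $N\ge q^2$ be an integer, and put $G\equiv(0,1)$ and
$$K=\{(\xi,s):\|\xi\|\le1,\ |s|\le1,\ q\langle e_i,\xi\rangle\le s\ \text{ for }1\le i\le N\}.$$
The set contains the ball of radius $1/(4q)$ about $(0,1/2)$. So Theorem 2 applies with $\ell=1$, $R=3$ and $\kappa=12q$.

At an infeasible point, return the unit normal of the first violated constraint in the displayed order. Constraints with a vanishing coordinate all read $0\le s$, so the chain property holds.

Each feasible point among the first $N$ queries has $s\ge0$. On the other hand, $K$ contains $(-N^{-1/2}\sum_ie_i,\,-qN^{-1/2})$. Each such query therefore has gap at least
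$$\frac q{\sqrt N}=\frac{\kappa}{36\sqrt N}\,\ell R .$$
Thus, for $\kappa\ge12$ and small $\varepsilon$, order $\kappa^2\varepsilon^{-2}$ queries are necessary. This matches (6) in both $\kappa$ and $\varepsilon$ up to logarithms.

### 5.2. Example 2: the Minty property is not enough

**Theorem 3.** *For every integer $N\ge1$ and every deterministic method on $\ell^2\times\mathbb R$, there is a variational inequality with the following properties.*

(i) *$0\in K$, $\operatorname{diam}K\le9$, and $K$ contains a ball of radius $1$. The operator $G$ is $\sqrt2$-Lipschitz and $\|G\|\le\sqrt2$.*

(ii) *Solutions exist, and each solution $u^*$ satisfies $\langle G(v),v-u^*\rangle\ge0$ for all $v\in K$.*

(iii) *Every feasible point among the first $N^2$ queries has gap at least $1/(2\sqrt N)$.*

*Hence this class requires order $\varepsilon^{-4}$ queries to reach gap $\varepsilon$.*

**Proof.** Put $\theta=N^{-1/2}$. Arrange $N(N+2)$ coordinates of $\xi$ in consecutive blocks
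$$(a_j,x_{j1},\dots,x_{jN},b_j),\qquad j=1,\dots,N.$$
Define
$$\varphi_j=\max\{0,\ \theta a_j-x_{j1},\dots,\theta a_j-x_{jN},\ \theta(a_j-b_j)\},\qquad\Phi=\Big(\sum_j\varphi_j^2\Big)^{1/2}.$$
The function $\Phi$ is convex and $\sqrt2$-Lipschitz. Let
$$K=\{(\xi,s):\|\xi\|\le4,\ \Phi(\xi)\le s\le4\}.$$
This set contains $0$ and the unit ball about $(0,3)$, and its diameter is at most $9$.

Put $q_0=\theta$ and, for $1\le j\le N$,
$$q_j=\min\{a_j,b_j\},\qquad\chi_j=\max\{0,\min\{q_{j-1},\theta-q_j\}\}.$$
Let $F(\xi)$ be the projection of $\chi\in\mathbb R^N$ onto the ball of radius $\theta$ about $0$. Both $\chi$ and $F$ are $\sqrt2$-Lipschitz. Let $G$ have component $-F_j$ along $a_j$, component $1$ along $s$, and no other components. Then (i) holds.

Let $v=(\xi,s)\in K$. We have $F_j\ge0$, and $F_j>0$ implies $q_j<\theta$. Also $a_j\le q_j+\varphi_j/\theta$. Therefore
$$\sum_jF_ja_j\le\theta\sum_jF_j+\frac{\|F\|\,\Phi}{\theta}\le\theta\sum_jF_j+s .$$
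For every $v'=(\xi',0)\in K$, it follows that
$$\langle G(v),v-v'\rangle\ge\sum_jF_j(a_j'-\theta).\tag{12}$$

For $h\in\mathbb R^N$ with $\|h\|\le2$, let $v(h)$ have $a_j=b_j=h_j$, $x_{ji}=\theta h_j$ and all other components zero. Its norm is $\sqrt3\|h\|<4$ and $\Phi$ vanishes there, so $v(h)\in K$. When $F\ne0$, taking $v'=v(2F/\|F\|)$ in (12) gives
$$\operatorname{gap}(v)\ge2\|F\|-\theta\sqrt N\,\|F\|=\|F\|.\tag{13}$$
This bound is trivial when $F=0$.

At $v(\theta,\dots,\theta)$ we have $F=0$ and $s=0$, so this point is a solution. Conversely, every solution has $F=0$ by (13), and hence $s=0$. By induction on $j$, $F=0$ forces $a_j\ge q_j\ge\theta$. Now (12) proves (ii).

It remains to specify the cuts and check the chain property. If $\|\xi\|>4$ or $s>4$, return the normal of that constraint. Otherwise, at an infeasible point, normalize $(\omega,-1)$, where
$$\omega=\sum_j\frac{\varphi_j}{\Phi}\,\omega_j\in\partial\Phi(\xi).$$
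Here $\omega_j$ is the gradient of the first maximizing term of $\varphi_j$, and we take $\omega=0$ if $\Phi=0$.

Suppose that all coordinates from some index on vanish. Blocks that vanish entirely contribute nothing to $\omega$. In a block that vanishes from some position on, all terms belonging to those positions equal $\theta a_j$, so only the first of them can be selected. As for $G$, the inequality $F_j>0$ with $j\ge2$ requires $b_{j-1}>0$, and $a_j$ is the coordinate immediately after $b_{j-1}$. The chain property follows.

The first $N^2$ queries therefore have $b_N=0$. At such a point, the least $j\geq1$ with $q_j\le\theta/2$ exists and satisfies $\chi_j\ge\theta/2$. Hence $\|F\|\ge\theta/2$, and (13) proves (iii). □

### 5.3. Example 3: the interior assumption cannot be dropped

Let $\mathbb E=\mathbb R^2$ and $G\equiv(1,0)$. Fix a deterministic method and a countable dense subset $D$ of the unit circle. If all cuts at infeasible points come from $D$, the method has only countably many possible queries. Choose a unit vector $e$ with positive first coordinate such that the line $\mathbb Re$ contains none of these queries other than $0$.

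Each point off this line is strictly separated from the segment $[-e,e]$ by some vector in $D$. Fix one such vector for each point. These answers are valid for every set
$$K_\tau=[-\tau e,\tau e],\qquad0<\tau\le1.$$
The run is therefore independent of $\tau$, while the unique solution is $-\tau e$. The method converges to the solution for at most one value of $\tau$.

## 6. Conclusions

On convex sets with interior, solvable pseudo-monotone equilibrium problems satisfying Assumption 1 can be solved in norm using cuts alone. For such sets, this removes the convex subproblems, the Lipschitz-type condition and the weak upper semicontinuity required in [1].

For bounded sets and bifunctions that are convex in the second variable and satisfy (4), the number of cuts matches, up to logarithms, the deterministic dimension-free lower bound for minimizing a linear function. By Theorem 3, no argument based only on the Minty property can give this bound.

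Condition (4) differs from the Lipschitz-type condition, and we do not claim (6) under the latter alone. Inertia is permitted but is not the source of the speed. The constants and logarithms have not been optimized, and no numerical experiments are reported.
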